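\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cost}{\mathtt{Cost}}
\newcommand{\Out}{\mathcal{O}}

\title{Convex Potentials for Automated Market-Making\\ Without Assuming Path Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Chen, and Vaughan showed that five conditions force an automated market maker to price securities with a convex potential function. The first condition, path independence, supplies the potential, and the other four only constrain its shape. Later characterizations have also taken a form of path independence as an axiom.

In this paper, we derive the potential from the remaining conditions. We allow prices to depend on the entire trading path. We ask that orders be filled at continuously moving prices, that repeating a sequence of orders never make it cheaper, and that no sequence of orders be an arbitrage. For any finite menu of bounded securities, we prove that every run of such a market is priced exactly by a convex potential. Among markets with continuously moving prices, the converse also holds. If cancelled orders leave no trace, then one potential serves for all runs, and it suffices to exclude arbitrage by single orders. The proof extends the Polymath theorem on homogeneous length functions from groups to semigroups, and applies the extension at a sequence of shrinking scales.
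\end{abstract}

\section{Introduction}

A \emph{securities market} lets people trade contracts whose payoffs depend on an uncertain outcome. A farmer can use a contract that pays after a dry summer as insurance, a meteorologist can use it to profit from a forecast, and everyone else can read its price as an estimate of the chance of drought. When traders are scarce, an \emph{automated market maker} can take the other side of every order. Its designer must decide what to charge, and in principle the charge may depend on everything that has been traded so far.

The standard designs use very little of this freedom. They record the vector $q$ of outstanding shares and charge $C(q+r)-C(q)$ for a bundle $r$, where $C$ is convex. Hanson's logarithmic market scoring rule~\cite{H03} is the best known example. The main theorem of Abernethy, Chen, and Vaughan~\cite{ACV11,ACV13} justifies this form. It says that a market maker satisfying \emph{path independence}, \emph{existence of instantaneous prices}, \emph{information incorporation}, \emph{no arbitrage}, and \emph{expressiveness} must use a convex potential whose gradients fill the convex hull of the payoffs, up to closure.

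Path independence does much of the work in this theorem, since it is equivalent to the existence of a potential. It excludes at the outset any market maker that reacts to volume, to recent trends, or to the order in which securities were bought. One might hope that such a market maker could keep the other properties and still do something new, such as earn money from traders who push prices back and forth.

We show that it cannot, when the conditions on purchases cover purchases made in several steps. Under the remaining conditions, every sequence of orders that returns $q$ to its starting point costs exactly zero, and every run of the market is priced by a convex potential (Theorem~\ref{thm:main}). The markets satisfying our conditions form a strictly larger class than those of~\cite{ACV11,ACV13}. Their extra freedom is that they may postpone choosing the parts of the potential that traders have not yet explored. If an order that is immediately reversed is forgotten, this freedom disappears. We then obtain the full conclusion of~\cite{ACV11,ACV13}, including path independence, while excluding arbitrage only for single orders (Theorem~\ref{thm:cancel}).

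Two features of our conditions should be stated at the start. First, filling orders at posted prices retains one special case of path independence: an order may be cut into proportional pieces. We assume no equality between the costs of different routes to the same holdings. Second, we impose information incorporation and no arbitrage on sequences of orders. Under path independence this is the same as imposing them on single orders. Section~\ref{sec:relax} shows that Theorem~\ref{thm:main} fails without either feature.

\paragraph{Preliminaries and Related Work:}
The market offers $K$ securities, whose payoffs are given by a bounded function $\rho:\Out\to\reals^K$ on an arbitrary outcome space. Let $\Pi$ be the closed convex hull of $\rho(\Out)$. An \emph{order} is a bundle $r\in\reals^K$. A \emph{purchase}, or a \emph{history}, is a finite and possibly empty sequence of orders. The market maker charges $\cost(r\mid h)$ for the order $r$ after the history $h$. Path independence is the requirement that
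\[
\cost(r+r'\mid h)=\cost(r\mid h)+\cost(r'\mid h,r)\qquad\text{for all }h,r,r'.
\]

The closest result is the theorem of~\cite{ACV11}, which we use in the form given in the journal version~\cite{ACV13}. Frongillo and Waggoner~\cite{FW18} derive scoring rule markets from path independence and incentive compatibility, and identify the cost function markets among them. Frongillo, Papireddygari, and Waggoner~\cite{FPW24} characterize constant-function market makers, again with a path independence axiom. Cotton~\cite{C26} keeps path independence and drops information incorporation, which leads to non-convex potentials. Path-dependent market makers have been designed in order to adapt liquidity~\cite{OS12,AFLV14,NNFW26}, and Abernethy et al.~\cite{AFLV14} prove that no market maker based on the trade history combines bounded loss, no arbitrage, information incorporation, increasing liquidity, and shrinking spread. No arbitrage over sequences is a standard requirement~\cite{HS04,NNFW26}, and it bounds the cost of a round trip from below. Our main step is the matching upper bound, which to our knowledge is new.

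The technique comes from D.~H.~J.~Polymath~\cite{P18}, who proved that a subadditive, homogeneous function on a group vanishes on commutators. Our Lemmas~\ref{lem:rotate}--\ref{lem:exchange} are modeled on the conjugation lemma, splitting lemma, and random walk argument of that paper, whose Remark~4.8 observes that polynomial bounds can be extracted. Trading histories have no inverses, because a market maker may remember an order that was sold back. We therefore give a version of the argument that uses none. We then iterate it across scales within a finite total trading volume.

\section{Characterizing Market Makers That Remember Their History}

For a purchase $g=(r_1,\dots,r_m)$, let $q(g)=\sum_i r_i$ be its net bundle and $|g|=\sum_i\|r_i\|$ its \emph{volume}, where the norm is Euclidean. We call $g$ a \emph{round trip} if $q(g)=0$. We write $hg$ or $(h,g)$ for concatenation, $g^n$ for $n$ consecutive copies of $g$, and $sg$ for $(sr_1,\dots,sr_m)$. The cost of $g$ after $h$ is
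\[
\cost(g\mid h)=\sum_{i=1}^m\cost(r_i\mid h,r_1,\dots,r_{i-1}).
\]

\subsection{Stating the Conditions Without a Potential}

In~\cite{ACV11}, the last four conditions are phrased in terms of the potential provided by the first. We must phrase them directly. We begin with instantaneous prices. The vector of outstanding shares traces a polygonal path, and the market maker posts prices that may depend on this whole path. Prices move continuously, and each order is filled at the prices it passes through.

\begin{condition}[Instantaneous Prices]\label{c:price}
After each history $h$ the market maker posts a vector $p(h)\in\reals^K$, and the following hold.
\begin{enumerate}
\item[(a)] $p(h)$ is unchanged if a zero order is inserted in $h$, or if an order $r$ of $h$ is replaced by the two orders $sr,(1-s)r$ with $0\le s\le1$.
\item[(b)] The map $s\mapsto p(h,sr)$ is continuous on $[0,1]$, and $\cost(r\mid h)=\int_0^1p(h,sr)\cdot r\,ds$.
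\item[(c)] If $\sum_t\|r_t\|<\infty$, then $p(r_1,\dots,r_t)$ converges as $t\to\infty$.
\end{enumerate}
\end{condition}

Part (c) prevents a finite volume of trade from making prices oscillate forever. No rate of convergence, and no uniformity over histories, is required. By (a) and (b), cutting an order into proportional pieces changes neither its total cost nor any later cost.

Next, demand should not be rewarded with a discount. A trader who immediately copies the previous trader's purchase should pay at least as much.

\begin{condition}[Information Incorporation]\label{c:info}
For all $h$ and $g$, $\cost(g\mid hg)\ge\cost(g\mid h)$.
\end{condition}

A purchase should also cost at least what it is guaranteed to pay.

\begin{condition}[No Arbitrage]\label{c:arb}
For all $h$ and $g$, $\cost(g\mid h)\ge\inf_{o\in\Out}\rho(o)\cdot q(g)$.
\end{condition}

Finally, prices should be able to approach any belief about the expected payoffs.

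\begin{condition}[Expressiveness]\label{c:expr}
For every $x$ in the convex hull of $\rho(\Out)$ and every $\epsilon>0$, some history $h$ has $\|p(h)-x\|<\epsilon$.
\end{condition}

Every market satisfying the five conditions of~\cite{ACV11,ACV13} satisfies these four, with $p(h)=\nabla C(q(h))$. Indeed, a differentiable convex function has a continuous gradient, and in such a market $g$ costs the same as the single order $q(g)$.

\subsection{Recovering the Convex Potential}

A \emph{run} is a finite or infinite sequence of orders $r_1,r_2,\dots$ starting at the opening of the market. Put $q_t=r_1+\dots+r_t$ and $q_0=0$. We say that $C:\reals^K\to\reals$ \emph{prices the run} if
\[
\cost(r_t\mid r_1,\dots,r_{t-1})=C(q_t)-C(q_{t-1})\qquad\text{for every }t.
\]
The following is our main result.\footnote{Proofs are collected in the appendix.}

\begin{theorem}\label{thm:main}
For a market maker satisfying Condition~\ref{c:price}, the following are equivalent.
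\begin{enumerate}
\item[(i)] Conditions~\ref{c:info} and~\ref{c:arb} hold.
\item[(ii)] Every run is priced by a convex function whose subgradients lie in $\Pi$.
\item[(iii)] Every finite run is priced by a function of the form
\begin{equation}\label{eq:dual}
C(q)=\max_{x\in\Pi}\ \bigl(x\cdot q-R(x)\bigr),
\end{equation}
where $R:\reals^K\to\reals$ is strongly convex.
\end{enumerate}
Under Conditions~\ref{c:price}--\ref{c:expr}, the closure of the set of posted prices is exactly $\Pi$.
\end{theorem}

The functions in~\eqref{eq:dual} are conjugate duality cost functions of the kind designed in~\cite{ACV11}. They are differentiable, have gradient range $\Pi$, and have bounded loss. Thus no finite record of orders and payments can distinguish our market maker from a member of that family. In particular, an order placed twice in a run at the same vector $q$ costs the same both times, however much trade occurs in between.

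The potential may depend on the run, as Section~\ref{sec:example} shows. However, any trader can remove almost all of this dependence for free.

\begin{corollary}\label{cor:pin}
Assume Conditions~\ref{c:price}--\ref{c:arb}. For every history $h$, bounded set $S\subset\reals^K$, and $\epsilon>0$, there are a round trip $g$ with $\cost(g\mid h)=0$ and a function $C$ of the form~\eqref{eq:dual} with the following property. After any history extending $hg$, an order moving the outstanding shares from $q\in S$ to $q'\in S$ costs $C(q')-C(q)$ up to an error of at most $\epsilon$.
\end{corollary}

The dependence disappears entirely if an order that is immediately reversed leaves no trace.

\begin{condition}[Cancellation]\label{c:cancel}
For all $h$, $r$, and $g$, $p(h,r,-r,g)=p(h,g)$.
\end{condition}

\begin{theorem}\label{thm:cancel}
Assume Conditions~\ref{c:price}, \ref{c:info}, \ref{c:expr}, and~\ref{c:cancel}, and assume Condition~\ref{c:arb} only for purchases consisting of one order. Then a single convex, differentiable function $C$ prices every run, $p(h)=\nabla C(q(h))$ for every $h$, and $\{\nabla C(q):q\in\reals^K\}$ has closure $\Pi$. In particular, the market is path independent.
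\end{theorem}

All markets of~\cite{ACV11,ACV13} satisfy these hypotheses. Conditions~\ref{c:price}(a) and~\ref{c:cancel} only combine consecutive orders for multiples of one bundle. That orders for different securities commute is part of the conclusion, as is the absence of arbitrage by cycles of trades.

\subsection{Bounding the Cost of a Round Trip via Rearrangement}

Both theorems rest on showing that the market maker never profits from a round trip. Information incorporation appears too weak for this, since it only compares a purchase with its own repetition. With bounded prices, however, it also compares a purchase with all of its rearrangements.

\begin{theorem}\label{thm:rearrange}
Assume Condition~\ref{c:info}, and assume $|\cost(r\mid h)|\le\|r\|$ for all $h$ and $r$. Let $g$ consist of $m$ orders, and let $g'$ consist of the same orders in any sequence. For every history $h$ and integer $N\ge1$,
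\[
\sup\bigl\{\cost(g'\mid he):|e|\le50mN^{10}|g|\bigr\}\ \ge\ \cost(g\mid h)-\frac{50m|g|}{\sqrt N}.
\]
\end{theorem}

In words, whatever the market charges for $g$, a limited amount of further trading $e$ makes it charge nearly as much for $g'$. The constants are unimportant. What matters is that the volume needed is proportional to $|g|$ and polynomial in the accuracy.

Now cut every order of $g$ in half. The pieces can be rearranged into two copies of $g/2$, so the market can be made to charge nearly the same amount per unit of volume for $g/2$ as for $g$. We repeat this at every scale. The scales shrink geometrically, which outweighs the polynomial growth in volume needed to make the errors summable.

\begin{lemma}\label{lem:shrink}
In addition to the assumptions of Theorem~\ref{thm:rearrange}, assume that the cost of a purchase never changes when each of its orders is cut into two halves. Fix $h$, $g$, and $\eta>0$, and put $g_j=2^{-j}g$. There is a run $h\,g_0e_0\,g_1e_1\,g_2e_2\cdots$ of finite total volume in which each displayed $g_j$ costs at least $2^{-j}(\cost(g\mid h)-\eta)$.
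\end{lemma}

Prices converge along this run, so a small round trip late in the run costs almost nothing per unit of volume. This gives the bound we need.

\begin{theorem}\label{thm:trip}
If Conditions~\ref{c:price} and~\ref{c:info} hold and the posted prices are bounded, then $\cost(g\mid h)\le0$ for every history $h$ and round trip $g$.
\end{theorem}

\subsection{An Example}\label{sec:example}

Consider one security that pays $1$ or $-1$. Call a maximal block of consecutive orders with the same sign a \emph{stretch}, ignoring zero orders. During the first stretch, post the price $\tanh q$. If this stretch ends at $q=a$, post $\tanh(2q-\pi_a(q))$ from then on, where $\pi_a(q)$ is the point nearest to $q$ in the interval between $0$ and $a$.

The second price curve is continuous and increasing, and it agrees with the first between $0$ and $a$. Its antiderivative therefore prices the entire run. Conditions~\ref{c:price} and~\ref{c:expr} are immediate, and Conditions~\ref{c:info} and~\ref{c:arb} follow from Theorem~\ref{thm:main}. Yet at the opening of the market the purchase $(1,-1,2)$ costs more than the single order $2$, by $\int_1^2(\tanh(2q-1)-\tanh q)\,dq$. This market is covered by Theorem~\ref{thm:main} but not by~\cite{ACV11,ACV13}, and no single potential prices all of its runs.

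\section{Relaxing the Conditions}\label{sec:relax}

We first show that several natural weakenings of our hypotheses destroy the potential. We then describe two changes that the arguments can accommodate.

\subsection{Losing the Potential via Weaker Conditions}

The first three examples use one security paying $\pm1$. In the first two, the price starts at $0$ and moves according to $dp=\lambda\,dq$, except that it is held at $\pm1$ when it would otherwise leave $[-1,1]$. For constant $\lambda$ this is the stop operator of hysteresis theory~\cite{KP89}. We let $\lambda>0$ be constant on each stretch and nondecreasing over time. Conditions~\ref{c:price}(a), \ref{c:price}(b), and~\ref{c:expr} then hold. So does Condition~\ref{c:arb}, because with $x=p(h)$,
\[
\cost(g\mid h)-x\,q(g)=\int(p-x)\,dq\ \ge\ \int\frac1{2\lambda}\,d\bigl[(p-x)^2\bigr]\ \ge\ 0.
\]
The first inequality holds because $(p-x)\,dq\ge0$ while the price is held at an endpoint. The second follows from summation by parts.

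\paragraph{Information incorporation for single orders only:}
Take $\lambda=1$. Condition~\ref{c:price}(c) holds, and repeating a single order never makes it cheaper. But the opening round trip $(2,-2)$ costs $3/2$.

\paragraph{Omitting Condition~\ref{c:price}(c):}
Define the \emph{discount} of an order to be its volume minus its cost, which is nonnegative. Let $d_j$ be the total discount in stretch $j$. Use the rate $\lambda_1=1$ in the first stretch and $\lambda_{j+1}=4/d_j$ in stretch $j+1$. Since $0<d_j\le2/\lambda_j$, the rates increase and $d_{j+1}\le d_j/2$.

Condition~\ref{c:info} is clear when the orders of $g$ have one sign. Otherwise, the first copy of $g$ in $hgg$ contains a complete stretch, say stretch $j$. The second copy lies in later stretches, whose discounts total at most $d_j$, so it costs at least as much as the first. Thus all of Conditions~\ref{c:price}--\ref{c:expr} hold except~\ref{c:price}(c). The opening round trip $(2,-2)$ costs $13/4$.

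\paragraph{No arbitrage for single orders only, without cancellation:}
Post $\tanh 2q$ during the first stretch. If it ends at $a$, post $\tanh(q+a)$ from then on. Conditions~\ref{c:price} and~\ref{c:expr} hold, and no single order is an arbitrage. Condition~\ref{c:info} is clear if $hgg$ is a single stretch. Otherwise, the second copy of $g$ is filled on the increasing curve $\tanh(q+a)$, and the first copy costs at most what that curve would charge, so the condition again holds. But the opening round trip $(1,-1)$ has negative cost.

\paragraph{Omitting Condition~\ref{c:price}(a):}
Take $C$ as in~\eqref{eq:dual} and post $\nabla C(q(h))+2r$, where $r$ is the last order of $h$, or zero if $h$ is empty. This adds a surcharge of $\|r\|^2$ to each order. The rest of Conditions~\ref{c:price}--\ref{c:expr} hold, and round trips of positive volume have positive cost.

\paragraph{Unbounded payoffs:}
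Let $\rho(\Out)=\reals^2$ and post $(q_1-q_2,\ q_1+q_2)$ when the outstanding shares are $(q_1,q_2)$. Repeating $g$ raises its cost by $\|q(g)\|^2$, and all conditions listed in Theorem~\ref{thm:cancel} hold. A counterclockwise trip around the unit square costs $2$. Boundedness is therefore essential to Theorems~\ref{thm:cancel} and~\ref{thm:trip}.

\subsection{Allowing Transaction Costs}

A market maker that wants income from round trips can charge a fee. Our argument shows that it cannot use the movement of its prices to collect more than its maximum fee rate, even if the fee depends on the history.

\begin{proposition}\label{prop:fee}
Suppose a market maker fills orders at bounded prices as in Condition~\ref{c:price}, and adds a fee between $0$ and $\tau\|r\|$ to each order $r$. Suppose that cutting each order of a purchase into two halves does not change its total fee, and that costs including fees satisfy Condition~\ref{c:info}. Then every round trip $g$ costs at most $\tau|g|$, including fees.
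\end{proposition}

A cost function market with the flat fee $\tau\|r\|$ attains this bound.

\subsection{Obtaining Expressiveness via Bounded Loss}

Abernethy, Chen, and Vaughan observed that a cost function market with bounded loss must be expressive~\cite[Proposition~1]{ACV11}. Their idea of trading toward an unreachable belief also works without a potential.

\begin{proposition}\label{prop:loss}
If Condition~\ref{c:price} holds and $\sup_{h,o}\bigl(\rho(o)\cdot q(h)-\cost(h\mid\emptyset)\bigr)<\infty$, then Condition~\ref{c:expr} holds.
\end{proposition}

Bounded loss may therefore replace expressiveness in Theorems~\ref{thm:main} and~\ref{thm:cancel}.

\appendix
\section{Appendix}

The proofs appear in order of logical dependence.

\subsection{Proof of Theorem~\ref{thm:rearrange}}

Fix the history $h$. For a purchase $g$ and a \emph{budget} $B\ge0$, define
\[
L_B(g)=\sup\{\cost(g\mid he):|e|\le B\}.
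\]
This is nondecreasing in $B$, which we use freely. It also satisfies
\begin{align}
|L_B(g)|&\le|g|,\label{eq:L1}\\
L_B(uv)&\le L_B(u)+L_{B+|u|}(v),\label{eq:L2}\\
nL_B(g)&\le L_B(g^n)\qquad(n\ge1).\label{eq:L3}
\end{align}
The first inequality is the assumed bound on costs. The second holds because $\cost(uv\mid he)=\cost(u\mid he)+\cost(v\mid heu)$. The third holds because successive copies of $g$ have nondecreasing costs, by Condition~\ref{c:info}.

\begin{lemma}[Rotation and Deletion]\label{lem:rotate}
Let $n\ge1$ be an integer. If $|uv|\le W$, then
\begin{equation}\label{eq:rot}
L_B(uv)\le L_{B+nW}(vu)+2W/n.
\end{equation}
If $|ywz|\le W$, then
\begin{equation}\label{eq:del}
L_B(ywz)\le L_{B+3nW}(w)+L_{B+3nW}(yz)+4W/n.
\end{equation}
\end{lemma}

\begin{proof}
Since $(uv)^n=u(vu)^{n-1}v$, inequalities~\eqref{eq:L1}--\eqref{eq:L3} give
\[
nL_B(uv)\le|u|+|v|+(n-1)L_{B+nW}(vu)\le nL_{B+nW}(vu)+2W.
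\]
This is~\eqref{eq:rot}. For~\eqref{eq:del}, rotate $ywz$ to $wzy$, separate $w$ from $zy$ using~\eqref{eq:L2}, and rotate $zy$ to $yz$. The budget grows by at most $(2n+1)W\le3nW$.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Suppose $g=yPz=y'Qz'$ for purchases $y,P,z,y',Q,z'$, and suppose $|g|\le X$. Let $k\ge1$ be an integer and put $B'=B+25k^4X$. Then
\[
L_B(g)\le\tfrac12\bigl(L_{B'}(yz)+L_{B'}(y'z')+L_{B'}(PQ)\bigr)+20X/k.
\]
\end{lemma}

\begin{proof}
Use the first factorization for $k$ copies of $g$ and the second for $k$ more:
\[
g^{2k}=y\,(Pzy)^{k-1}P\;zy'\;(Qz'y')^{k-1}Q\,z'.
\]
Delete the $k-1$ displayed copies of $zy$, the $k-1$ displayed copies of $z'y'$, and the three blocks $y$, $zy'$, and $z'$. These last three have total volume at most $2X$. What remains is $P^kQ^k$, which we reduce to the empty purchase by deleting $PQ$ from its middle $k$ times.

There are $3k+1\le4k$ deletions. Apply~\eqref{eq:del} to each, with $W=2kX$ and $n=k^2$. Each adds $6k^3X$ to the budget and $8X/k$ to the error. With $B_1=B+24k^4X$, we obtain
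\begin{align*}
2kL_B(g)\le L_B(g^{2k})
&\le(k-1)\bigl(L_{B_1}(zy)+L_{B_1}(z'y')\bigr)+kL_{B_1}(PQ)+34X\\
&\le k\bigl(L_{B_1}(zy)+L_{B_1}(z'y')+L_{B_1}(PQ)\bigr)+36X.
\end{align*}
Divide by $2k$, and rotate $zy$ and $z'y'$ using~\eqref{eq:rot} with $W=X$ and $n=k$. The final budget is $B_1+kX\le B'$, and the error is $18X/k+2X/k$.
\end{proof}

\begin{lemma}[Exchange]\label{lem:exchange}
For all purchases $u,v,w$ and integers $N\ge1$, with $V=|uvw|$,
\[
L_B(uwv)\le L_{B+50N^{10}V}(uvw)+50V/\sqrt N.
\]
\end{lemma}

\begin{proof}
Put $\Delta=25N^9V$, $\delta=20V/N$, and $\ell=L_{B+2N\Delta}(uvw)$, so that $|\ell|\le V$. For integers $a,b\ge0$ with $a+b\le N$, write $t=2a+b$ and define
\[
g_{a,b}=(uv)^b(uwv)^a,\qquad f(a,b)=L_{B+(2N-t)\Delta}(g_{a,b}).
\]
Each $g_{a,b}$ has volume at most $NV$. If $b\ge1$, deleting its first block $uv$ gives $g_{a,b-1}$. If $a\ge1$, deleting $w$ from its first block $uwv$ gives $g_{a-1,b+1}$. Both operations preserve $a+b\le N$ and lower $t$ by one.

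For $a,b\ge1$, Lemma~\ref{lem:split} with $P=uv$, $Q=w$, $X=NV$, and $k=N^2$ gives
\begin{equation}\label{eq:int}
f(a,b)\le\tfrac12\bigl(f(a,b-1)+f(a-1,b+1)+\ell\bigr)+\delta.
\end{equation}
For $a\ge1$ and $b=0$, use~\eqref{eq:del} with $W=NV$ and $n=N^2$. Since $|w|\le V\le\ell+2V$,
\begin{equation}\label{eq:bdry}
f(a,0)\le f(a-1,1)+\ell+2V+\delta.
\end{equation}

Let $G(a,b)=2\sqrt{b^2+2a+b}-b$. We claim that
\[
f(a,b)\le a\ell+t\delta+2V\,G(a,b),
\]
and prove this by induction on $t$. If $a=0$, it follows from $f(0,b)\le bV$ and $G(0,b)\ge b$. If $a\ge1$ and $b=0$, it follows from~\eqref{eq:bdry} and $G(a-1,1)=G(a,0)-1$. If $a,b\ge1$, concavity of the square root gives
\[
\frac{G(a,b-1)+G(a-1,b+1)}2=\sqrt{(b-1)^2+t-1}+\sqrt{(b+1)^2+t-1}-b\le G(a,b),
\]
and the claim follows from~\eqref{eq:int}.

Finally, by~\eqref{eq:L3},
\[
NL_B(uwv)\le f(N,0)\le N\ell+40V+4V\sqrt{2N}\le N\ell+50V\sqrt N.\qedhere
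\]
\end{proof}

Lemma~\ref{lem:exchange} lets us move any one order to the end of a purchase. We can turn $g$ into $g'$ with $m$ such moves, by taking the orders in the sequence in which they occur in $g'$. Hence
\[
\cost(g\mid h)\le L_0(g)\le L_{50mN^{10}|g|}(g')+50m|g|/\sqrt N,
\]
which is the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

The case $|g|=0$ is trivial, so suppose that $|g|>0$ and that $g$ has $m$ orders. Choose an integer $N$ with $202m|g|/\sqrt N\le\eta$, and put $N_j=N(j+1)^4$. We construct histories $h_0=h$ and $h_{j+1}=h_jg_je_j$.

Given $h_j$, cut each order of $g_j$ into two halves. The resulting purchase has $2m$ orders, has the same volume and cost as $g_j$, and can be rearranged into $g_{j+1}g_{j+1}$. Apply Theorem~\ref{thm:rearrange} at the history $h_jg_j$, with parameter $N_j$. Allowing a little slack for the supremum, we find $e$ with $|e|\le100mN_j^{10}|g_j|$ and
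\[
\cost(g_{j+1}g_{j+1}\mid h_jg_je)\ge\cost(g_j\mid h_jg_j)-101m|g_j|/\sqrt{N_j}.
\]
Set $e_j=e\,g_{j+1}$. By Condition~\ref{c:info}, the second copy of $g_{j+1}$ accounts for at least half of the left side, and $\cost(g_j\mid h_jg_j)\ge\cost(g_j\mid h_j)$. Multiplying by $2^j$ gives
\[
2^{j+1}\cost(g_{j+1}\mid h_{j+1})\ge2^j\cost(g_j\mid h_j)-\frac{101m|g|}{\sqrt N\,(j+1)^2}.
\]
Since $\sum_{j\ge0}(j+1)^{-2}<2$, we have $2^j\cost(g_j\mid h_j)\ge\cost(g\mid h)-\eta$ for all $j$. The total volume is finite because $|g_j|=2^{-j}|g|$ and $|e_j|\le101mN^{10}(j+1)^{40}2^{-j}|g|$.\qed

\subsection{Proof of Theorem~\ref{thm:trip} and Proposition~\ref{prop:fee}}

The theorem is the case $\tau=0$ of the proposition. In this proof $\cost$ includes fees. Choose the unit of money so that $\sup_h\|p(h)\|+\tau\le1$. The assumptions of Lemma~\ref{lem:shrink} then hold. Given a history $h$, a round trip $g$, and $\eta>0$, let $r_1,r_2,\dots$ be the run provided by that lemma.

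By Condition~\ref{c:price}(b) and the mean value theorem, the charge for $r_t$ before fees is $x_t\cdot r_t$, where $x_t=p(r_1,\dots,r_{t-1},s_tr_t)$ for some $s_t\in[0,1]$. Cut every $r_t$ into $s_tr_t$ and $(1-s_t)r_t$. The refined run has finite volume, and by Condition~\ref{c:price}(a) the vectors $x_t$ form a subsequence of its prices. By Condition~\ref{c:price}(c) they converge to some $x$.

Let $\delta_j$ be the largest value of $\|x_t-x\|$ over the orders of the displayed block $g_j$. Then $\delta_j\to0$, and this block costs at most
\[
x\cdot q(g_j)+(\delta_j+\tau)|g_j|=2^{-j}(\delta_j+\tau)|g|.
\]
Comparing with Lemma~\ref{lem:shrink} gives $\cost(g\mid h)-\eta\le(\delta_j+\tau)|g|$. Let $j\to\infty$, and then let $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first locate the prices. Apply Condition~\ref{c:arb} to the single order $sr$, divide by $s$, and let $s\downarrow0$. By Condition~\ref{c:price}, we get $p(h)\cdot r\ge\min_{x\in\Pi}x\cdot r$ for every $r$. The separating hyperplane theorem gives
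\begin{equation}\label{eq:hull}
p(h)\in\Pi\qquad\text{for every }h.
\end{equation}
Together with Condition~\ref{c:expr}, this proves the last sentence of the theorem. Below, let $\sigma(r)=\max_{x\in\Pi}x\cdot r$.

\paragraph{(i) implies (iii).}
By~\eqref{eq:hull} and Theorem~\ref{thm:trip}, round trips cost at most zero. By Condition~\ref{c:arb}, they cost exactly zero.

Fix a run $r_1,\dots,r_T$. Let $D$ be the set of rational linear combinations of these orders and the standard basis vectors. It is countable and dense. Extend the run to an infinite one in which, for each pair $y,r\in D$, the outstanding shares are at some point moved to $y-r$ and the next two orders are $r,r$.

Call a history of the form $(r_1,\dots,r_{t-1},sr_t)$ with $0\le s\le1$ a \emph{moment} of this run. If two moments have the same outstanding shares, then the trading between them is a round trip, after cutting an order if necessary. The total revenue is therefore the same at both. So the revenue at each moment is a function $F$ of the outstanding shares, defined on a set containing $D$. For $y,r\in D$, Condition~\ref{c:info} and~\eqref{eq:hull} give
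\begin{equation}\label{eq:F}
F(y)-F(y-r)\le F(y+r)-F(y)\le\sigma(r).
\end{equation}
The restriction of $F$ to $D$ is thus Lipschitz. Its continuous extension $\bar F$ to $\reals^K$ satisfies~\eqref{eq:F} everywhere. It is continuous and midpoint convex, hence convex. Each of its subgradients $x$ satisfies $x\cdot r\le\sigma(r)$ for all $r$, and so lies in $\Pi$.

We next show that $\bar F$ is differentiable at each $y\in D$. Let $r$ be a standard basis vector. The orders $r,r$ placed at $y-r$ are the two halves of the order $2r$. By Condition~\ref{c:price}(a) and (b), the function $s\mapsto F(y+sr)$ is continuously differentiable on $[-1,1]$. It agrees with $\bar F(y+sr)$ at rational $s$, and hence on the whole interval. So $\bar F$ has all its partial derivatives at $y$. For a finite convex function this implies differentiability at $y$~\cite[Theorem~25.2]{R70}.

It remains to replace $\bar F$ by a function of the form~\eqref{eq:dual}. We use a maximum of quadratics, a standard device in convex interpolation (compare~\cite{THG17}). For $0\le i\le T$, put
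\[
x_i=\nabla\bar F(q_i)\in\Pi,\qquad A_i(x)=x\cdot q_i-\bar F(q_i).
\]
Convexity gives $A_j(x_i)\le A_i(x_i)$. If equality holds, then $x_i$ is also a subgradient at $q_j$, and so $x_i=x_j$. There are finitely many pairs, so some $\beta>0$ satisfies
\[
A_j(x_i)+\tfrac\beta2\|x_i-x_j\|^2\le A_i(x_i)\qquad\text{for all }i,j.
\]
Define the strongly convex function
\[
R(x)=\max_{0\le j\le T}\Bigl(A_j(x)+\tfrac\beta2\|x-x_j\|^2\Bigr).
\]
We have $R\ge A_i$ everywhere, with equality at $x_i\in\Pi$. The function $C$ in~\eqref{eq:dual} therefore satisfies $C(q_i)=\bar F(q_i)=F(q_i)$ for every $i\le T$, and it prices the original run.

\paragraph{(iii) implies (ii).}
A function of the form~\eqref{eq:dual} is convex and satisfies $C(y+r)-C(y)\le\sigma(r)$, so its subgradients lie in $\Pi$. This settles finite runs. For an infinite run, choose such a function $C_T$ for its first $T$ orders. The functions $C_T-C_T(0)$ have a common Lipschitz constant, so a subsequence converges locally uniformly by the Arzel\`a--Ascoli theorem. The limit is convex, satisfies the same inequality, and prices the whole run.

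\paragraph{(ii) implies (i).}
Let $C$ price the run $hgg$, and put $y=q(h)$ and $r=q(g)$. For any subgradient $x\in\Pi$ of $C$ at $y$,
\[
C(y+2r)-C(y+r)\ \ge\ C(y+r)-C(y)\ \ge\ x\cdot r\ \ge\ \inf_{o\in\Out}\rho(o)\cdot r.
\]
These inequalities give Conditions~\ref{c:info} and~\ref{c:arb}.\qed

\subsection{Proof of Corollary~\ref{cor:pin}}

Let $M>0$ bound the norms of the points of $\Pi$. Choose a round trip $g$ which, placed after $h$, stops at every point of a finite $\epsilon/(4M)$-net of $S$. Let $C$ be the function given by Theorem~\ref{thm:main}(iii) for $hg$. In particular, $\cost(g\mid h)=0$. Let $C'$ be the corresponding function for any finite run extending $hg$. Then $C-C'$ is constant on the net and is $2M$-Lipschitz. Its values at two points of $S$ therefore differ by at most $\epsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:cancel}}

The proof of~\eqref{eq:hull} used only single orders. Prices therefore lie in $\Pi$, and by Theorem~\ref{thm:trip} every round trip costs at most zero.

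By Conditions~\ref{c:price}(a) and~\ref{c:cancel}, for $0\le s\le1$,
\[
p(h,r,-sr)=p(h,(1-s)r,sr,-sr)=p(h,(1-s)r).
\]
Integrating gives $\cost(-r\mid h,r)=-\cost(r\mid h)$. For $g=(r_1,\dots,r_m)$, put $\bar g=(-r_m,\dots,-r_1)$. By induction on $m$, we have $\cost(\bar g\mid hg)=-\cost(g\mid h)$, and all costs after $hg\bar g$ equal the corresponding costs after $h$. If $g$ is a round trip, then so is $\bar g$. Both costs are at most zero, so both equal zero.

Now suppose $q(h)=q(h')$. Then $\bar hh'$ is a round trip, and
\[
0=\cost(\bar hh'\mid h)=-\cost(h\mid\emptyset)+\cost(h'\mid\emptyset).
\]
Hence $C(q(h))=\cost(h\mid\emptyset)$ defines a function on $\reals^K$ that prices every run. It is Lipschitz because prices are bounded, and midpoint convex by Condition~\ref{c:info}, so it is convex. By Condition~\ref{c:price}, its derivative at $q(h)$ in each direction $r$ is $p(h)\cdot r$. It is therefore differentiable, with $\nabla C(q(h))=p(h)$. The statement about its gradients follows from~\eqref{eq:hull} and Condition~\ref{c:expr}.\qed

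\subsection{Proof of Proposition~\ref{prop:loss}}

Let $\Lambda$ bound the loss. Suppose that some $x$ in the convex hull of $\rho(\Out)$ satisfies $\|p(h)-x\|\ge\epsilon>0$ for every $h$. The function $\Psi(h)=x\cdot q(h)-\cost(h\mid\emptyset)$ is at most $\Lambda$.

Given $h$, let $u$ be the unit vector in the direction of $x-p(h)$. On $[0,\infty)$, the function $s\mapsto\Psi(h,su)$ has the continuous derivative $(x-p(h,su))\cdot u$, which is at least $\epsilon$ at $s=0$. Since $\Psi$ is bounded above, the derivative equals $\epsilon/2$ at some first point $s^*$. The order $s^*u$ raises $\Psi$ by at least $\epsilon s^*/2$ and moves the price vector by at least $\epsilon/2$.

Repeat this step indefinitely, starting from the empty history. The resulting run has volume at most $2\Lambda/\epsilon$, and its prices do not converge. This contradicts Condition~\ref{c:price}(c).\qed

\end{document}
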